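# FAST RATES FOR FEDERATED LEARNING: A SHORT PROOF FOR PARTICIPATING AND UNPARTICIPATING CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu, Li and Liu (2023) proved high-probability fast rates for federated empirical risk minimization when the clients' distributions are drawn from a meta-distribution. For $m$ clients with $n$ samples each, their bound on unparticipating clients reaches $\mathcal O(\frac1{mn}+\frac1m)$, up to logarithms. Their proof uses Talagrand-type concentration, peeling, local Rademacher complexities and chaining. We give a self-contained proof of about one page. It places the training data at random in a square table of independent copies and estimates one expectation in two ways. It covers participating and unparticipating clients, for all Bernstein and entropy exponents. For unparticipating clients the conclusion is stronger: the term involving the participating error disappears, and one of the two Bernstein conditions is no longer needed for the rate.

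## 1 INTRODUCTION

A federated model is fitted on the clients that are available during training and is then used by many others. A natural model of this situation has two levels: clients are drawn from a meta-distribution, and each client draws its own data (Yuan et al., 2022).

The main result of Hu et al. (2023) is a fast rate in this model, and it has two parts. Their Theorem 2 bounds the excess risk on participating clients. Their Theorem 3 bounds the excess risk on unparticipating clients by a multiple of that quantity plus a term depending on $m$. At each level, the proof controls a localized empirical process over the whole class. Yet both conclusions concern only the empirical risk minimizer, and for a finite class they would follow from the Chernoff method. This suggests a question:

**Is the Chernoff calculation for one fixed hypothesis enough for the whole theorem?**

We show that it is, once it is combined with a single cover and Jensen's inequality. Our contributions are the following.

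- **One statement for both levels.** We analyze empirical risk minimization on $N$ independent blocks of data. Given the clients, the sample consists of $mn$ independent blocks of length one. Without conditioning, it consists of $m$ independent blocks of length $n$. The two theorems are these two cases, so the risk need not be decomposed.

- **An elementary proof.** We regard each block as a random entry in one row of an $N\times N$ table. With the table fixed, the class is effectively finite. With the training data fixed, all but a $1/N$ fraction of the table is fresh, and the one-hypothesis calculation applies to the learned model. We quote no concentration inequality or complexity bound. The use of a large auxiliary sample goes back to Devroye (1982) and Catoni (2007).

- **A stronger conclusion.** The coefficient of the participating error in Theorem 3 can be taken to be zero, and all constants are explicit.

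Section 2 fixes the notation and Section 3 states the results. Section 4 compares the argument with earlier ones, and Section 5 concludes. Appendix A contains the complete proof. The separate results of Hu et al. on slow rates and unbounded losses are not treated here.

## 2 TWO-LEVEL DISTRIBUTION FRAMEWORK

Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $\mathcal Y\subset\mathbb R$, and let $P$ be a distribution over probability measures on $\mathcal Z$. Draw $D_1,\dots,D_m$ independently from $P$. Given these, draw independent points $Z_i^j=(X_i^j,Y_i^j)\sim D_i$ for $i\le m$ and $j\le n$. Client $i$ holds $S_i=(Z_i^1,\dots,Z_i^n)$. Write
$$D=\frac1m\sum_{i=1}^mD_i,\qquad \bar P=\mathbb E[D_1].$$
Thus $\bar P$ is the unconditional law of each data point.

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\mathcal Y$, and let $\ell$ be a loss. Throughout, $0\le\ell(h(x),y)\le b$ for all $h\in\mathcal H$ and $(x,y)\in\mathcal Z$. For a distribution $\mu$ on $\mathcal Z$, put $\mathcal L_\mu(h)=\mathbb E_{(X,Y)\sim\mu}\,\ell(h(X),Y)$. The population risk is $\mathcal L_P:=\mathcal L_{\bar P}$, the semi-empirical risk is $\mathcal L_D$, and the empirical risk is
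$$\mathcal L_S(h)=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\ell(h(X_i^j),Y_i^j).$$
Their minimizers over $\mathcal H$ are denoted by $h^*$, $\widehat h^*$ and $\widehat h$, respectively. As usual, the minimizers are assumed to exist and to be chosen measurably. Logarithms are natural.

## 3 FAST LEARNING RATES IN THE TWO-LEVEL FRAMEWORK

We use the assumptions of Hu et al. (2023), with their numbering.

**Assumption 1** (Lipschitz loss). *For all $y_1,y_2,y$, we have $|\ell(y_1,y)-\ell(y_2,y)|\le L|y_1-y_2|$.*

**Definition 1** (Bernstein condition). *Let $h_0$ minimize $\mathcal L_\mu$ over $\mathcal H$, and let $B\ge1$ and $0\le\beta\le1$. The pair $(\mu,h_0)$ is $(\beta,B)$-Bernstein if, for every $h\in\mathcal H$,*
$$\mathbb E_\mu\big[(h(X)-h_0(X))^2\big]\le B\big(\mathcal L_\mu(h)-\mathcal L_\mu(h_0)\big)^\beta .$$

**Assumption 2.** *(a) The pair $(D,\widehat h^*)$ is $(\beta',B')$-Bernstein. (b) The pair $(\bar P,h^*)$ is $(\beta'',B'')$-Bernstein.*

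**Assumption 3** (Uniform entropy). *There are $\gamma,d,p>0$ such that, for every probability measure $Q$ on $\mathcal X$ and every $0<\epsilon\le\gamma$, the class $\mathcal H$ is covered by at most $\exp(d\log^p(\gamma/\epsilon))$ balls of radius $\epsilon$ in $L_2(Q)$.*

A *block* of length $s$ is an element of $\mathcal Z^s$. In the next theorem, different blocks may have different laws, and the points within a block may be dependent.

**Theorem 1** (Independent blocks). *Let $T_1,\dots,T_N$ be independent random blocks of length $s$, and let $\mu$ be the average of the laws of their $Ns$ points. Let $\widehat h=\widehat h(T_1,\dots,T_N)$ minimize the average loss on these points over $\mathcal H$. Suppose that Assumptions 1 and 3 hold and that $(\mu,h_0)$ is $(\beta,B)$-Bernstein. Put $V=\max\{L^2B,\,b^{2-\beta}\}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
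$$\mathcal L_\mu(\widehat h)-\mathcal L_\mu(h_0)\le\left(\frac{8V\big(d\log^p(N^2)+2+\log(1/\delta)\big)}{N}\right)^{\frac1{2-\beta}}+\frac{16L\gamma}{N}.\tag{1}$$

The two federated bounds use the constants
$$c_1=2^p\Big[\big(8V(d+2)\big)^{\frac1{2-\beta}}+16L\gamma\Big],\qquad c_2=(8V)^{\frac1{2-\beta}}.\tag{2}$$

### 3.1 FAST LEARNING RATES FOR PARTICIPATING CLIENTS

**Theorem 2** (Hu et al., 2023, Theorem 2). *Suppose that Assumptions 1, 2(a) and 3 hold and that $mn\ge2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal L_D(\widehat h)-\mathcal L_D(\widehat h^*)\le c_1\left(\frac{\log^p(mn)}{mn}\right)^{\frac1{2-\beta'}}+c_2\left(\frac{\log(1/\delta)}{mn}\right)^{\frac1{2-\beta'}},$$
*where $c_1,c_2$ are given by (2) with $(\beta,B)=(\beta',B')$.*

**Remark 1.** Assumption 2(a) concerns the random measure $D$. We prove the bound conditionally on each realization of $D_1,\dots,D_m$ that satisfies it. The unconditional bound follows when the assumption holds almost surely.

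### 3.2 FAST LEARNING RATES FOR UNPARTICIPATING CLIENTS

**Theorem 3** (Strengthening Hu et al., 2023, Theorem 3). *Suppose that Assumptions 1, 2(b) and 3 hold and that $m\ge2$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal L_P(\widehat h)-\mathcal L_P(h^*)\le c_1\left(\frac{\log^pm}{m}\right)^{\frac1{2-\beta''}}+c_2\left(\frac{\log(1/\delta)}{m}\right)^{\frac1{2-\beta''}},$$
*where $c_1,c_2$ are given by (2) with $(\beta,B)=(\beta'',B'')$.*

**Remark 2.** The original theorem has the additional term $c_0(\mathcal L_D(\widehat h)-\mathcal L_D(\widehat h^*))$ on the right, where $c_0=K/(K-\beta'')$ and $K>1$. This term is nonnegative, so Theorem 3 implies the original for every $K$. Hu et al. bound the term using Assumption 2(a), and obtain $\mathcal O(\frac1{mn}+\frac1m)$, up to logarithms, when $\beta'=\beta''=1$. Theorem 3 gives that rate from $\beta''=1$ alone. Their conditions $m\ge cd\log^pm$ and $mn\ge cd\log^p(mn)$ are not needed.

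**Remark 3.** The constants do not depend on $m$, $n$ or $\delta$. The original statements list fewer parameters for $c_1$ and $c_2$ than appear in (2). Appendix B shows that those lists cannot be read literally, and that the case $m=1$ must be excluded there too.

## 4 RELATED WORK

**Generalization in the two-level framework.** Chakraborty and Bartlett (2024) study deep regression on intrinsically low-dimensional data under two-stage sampling. Wang et al. (2025) give conditional mutual information bounds, with fast rates when the empirical risk is small. Their assumptions differ from those above.

The only earlier proof of the two federated theorems that we know is that of Hu et al. (2023). It applies the concentration inequalities in Bartlett et al. (2005) and Yousefi et al. (2018) to rescaled loss classes. It then peels these classes by variance and bounds a sub-root fixed point with the entropy estimate of Lei et al. (2016).

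**Elementary routes to fast rates.** Several single-level arguments avoid Talagrand's inequality by adding a ghost sample as large as the training sample. Half of the pooled data has then been used to choose the model, so the Bernstein condition does not directly control the pooled second moment. Each such argument needs a device to deal with this:

- Lee et al. (1996) use a second uniform deviation bound, for the squared functions. See also Györfi et al. (2002, Theorem 11.4).
- Zhivotovskiy and Hanneke (2016) use shifted processes and the offset processes of Liang et al. (2015).
- Grünwald et al. (2021) prove a special exponential inequality for swapping a point with its ghost.

The most direct argument of this kind that we know is Lemma 21 of Li, Han and Jun (2026), a uniform Bernstein inequality for i.i.d. data. The first of its two steps combines Jensen's inequality, a cover of the pooled sample and an average over pairwise swaps. To reach Theorems 2 and 3 by that route, one would prove the uniform inequality, adapt it to non-identical laws and to blocks, and solve it for the excess risk.

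Our proof shares the cover and Jensen's inequality with that route. It needs no swap inequality and no intermediate uniform deviation bound. The training data occupy only a $1/N$ fraction of the table, so bounding their contribution trivially costs a factor $e^2$. The price is a cover at scale $\gamma/N^2$, which puts the factor $2^p$ in $c_1$.

Table 1: **Ingredients of fast-rate proofs.**

| Reference | Data | Treatment of the class | Treatment of the second moment |
|---|---|---|---|
| Hu et al. (2023) | Two-level | Chaining and a fixed point | Talagrand-type inequality and peeling |
| Lee et al. (1996) | I.i.d. | Ghost sample and covers | Second uniform deviation bound |
| Li et al. (2026) | I.i.d. | Ghost sample and one cover | Uniform Bernstein inequality via swaps |
| This paper | Independent blocks | Table and one cover | $e^{-t}\le1-t+t^2$ for one hypothesis |

**Origins of the ingredients.** Devroye (1982) used a pooled sample of size $N^2$ to sharpen the Vapnik–Chervonenkis inequality. The closest precedent for our table is Catoni (2007, Chapter 3). For classification, he attaches several exchangeable shadow copies to each observation and integrates them out by convexity. Dividing an exponentiated loss by its mean is standard in information-theoretic risk bounds (Zhang, 2006; Grünwald and Mehta, 2019). Step One below is the known passage from a Bernstein condition to an exponential moment bound for hypotheses of large excess risk (van Erven et al., 2015). What we add is the combination of these ideas into one calculation at the minimizer, and the observation that blocks make the two-level decomposition unnecessary.

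## 5 CONCLUSION

The fast rates for participating and unparticipating clients are two cases of one bound for independent blocks. That bound follows from a second-order estimate of the exponential, one cover and Jensen's inequality. Treating each client as a block also shows that the rate for unparticipating clients needs the Bernstein condition only at the population level.

## A PROOFS OF THE FAST RATES

### A.1 PROOF OF THEOREM 1

Write $\mathcal E(h)=\mathcal L_\mu(h)-\mathcal L_\mu(h_0)$, and let $r$ be the right side of (1). Since $\mathcal E\le b$, we may assume $r<b$. Set $\lambda=r^{1-\beta}/(2V)$, so that $\lambda b\le\frac12$.

**Step One: one hypothesis.** For a block $T=((x_j,y_j))_{j\le s}$, let
$$F_h(T)=\frac1s\sum_{j=1}^s\big[\ell(h(x_j),y_j)-\ell(h_0(x_j),y_j)\big].$$
Then $|F_h|\le b$ and $\sum_i\mathbb EF_h(T_i)=N\mathcal E(h)$. Convexity of the square, Assumption 1 and the Bernstein condition give
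$$\sum_{i=1}^N\mathbb E\big[F_h(T_i)^2\big]\le NL^2\,\mathbb E_\mu\big[(h(X)-h_0(X))^2\big]\le NV\mathcal E(h)^\beta.$$
Suppose that $\mathcal E(h)>r$. Then $\lambda V\mathcal E(h)^\beta\le\mathcal E(h)/2$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$\sum_{i=1}^N\big(\mathbb Ee^{-\lambda F_h(T_i)}-1\big)\le-N\lambda\mathcal E(h)+N\lambda^2V\mathcal E(h)^\beta\le-\frac{N\lambda r}2.\tag{3}$$

**Step Two: the table.** Draw independent blocks $(T_{ik})_{i,k\le N}$, where every block in row $i$ has the law of $T_i$. Independently of the table, draw $J=(J_1,\dots,J_N)$ uniformly from $\{1,\dots,N\}^N$. The selected blocks have the joint law of the training sample, so we may take $T_i=T_{iJ_i}$. Define
$$W_h=\prod_{i=1}^Ne^{-\lambda F_h(T_{iJ_i})},\qquad A_h=\prod_{i=1}^N\Big(\frac1N\sum_{k=1}^Ne^{-\lambda F_h(T_{ik})}\Big).$$
For a fixed table and a fixed $h$, we have $A_h=\mathbb E_JW_h$. Also $W_{\widehat h}\ge1$, because the empirical risk of $\widehat h$ is at most that of $h_0$. We now estimate $\mathbb E[1/A_{\widehat h}]$ in two ways.

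**Step Three: fix the table.** Let $Q$ be the empirical distribution of the $N^2s$ inputs in the table. Apply Assumption 3 with $\epsilon=\gamma/N^2$, and choose one member of $\mathcal H$ from each ball that meets $\mathcal H$. The resulting set $\mathcal C$ does not depend on $J$, and $\log|\mathcal C|\le d\log^p(N^2)$. Every $h\in\mathcal H$ has some $g\in\mathcal C$ with $\|h-g\|_{L_2(Q)}\le2\gamma/N^2$. For this $g$,
$$\sum_{i,k}|F_h(T_{ik})-F_g(T_{ik})|\le LN^2\|h-g\|_{L_1(Q)}\le2L\gamma.$$
Thus $W_h$ and $W_g$ are within a factor $e^{2\lambda L\gamma}$ of each other for every value of $J$. The same then holds for their averages $A_h$ and $A_g$. Consequently, for every $J$,
$$\frac1{A_{\widehat h}}\le\frac{W_{\widehat h}}{A_{\widehat h}}\le e^{4\lambda L\gamma}\sum_{g\in\mathcal C}\frac{W_g}{A_g}.$$
Each summand has mean one over $J$. Averaging over $J$, and then over the table, gives
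$$\mathbb E\big[1/A_{\widehat h}\big]\le\exp\big(d\log^p(N^2)+4\lambda L\gamma\big).\tag{4}$$

**Step Four: fix the sample.** Let $\mathcal G=\sigma(J,T_1,\dots,T_N)$. Given $\mathcal G$, the unselected blocks are independent and keep their original laws. For a fixed $h$ with $\mathcal E(h)>r$, it follows that
$$\begin{aligned}
\mathbb E[A_h\mid\mathcal G]&=\prod_{i=1}^N\Big(\frac1Ne^{-\lambda F_h(T_i)}+\frac{N-1}N\,\mathbb Ee^{-\lambda F_h(T_i)}\Big)\\
&\le\prod_{i=1}^N\Big(\frac2N+\mathbb Ee^{-\lambda F_h(T_i)}\Big)\le e^{2-N\lambda r/2}.
\end{aligned}$$
The first inequality uses $e^{\lambda b}\le2$. The second uses $u\le e^{u-1}$ and (3). Since $\widehat h$ is fixed given $\mathcal G$, this bound applies to $\widehat h$ on the event $\{\mathcal E(\widehat h)>r\}$. Jensen's inequality for $u\mapsto1/u$ yields
$$\mathbb E\big[1/A_{\widehat h}\big]\ge\mathbb E\left[\frac1{\mathbb E[A_{\widehat h}\mid\mathcal G]}\right]\ge e^{N\lambda r/2-2}\;\mathbb P\big(\mathcal E(\widehat h)>r\big).\tag{5}$$

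Finally, $r\ge16L\gamma/N$ gives $4\lambda L\gamma\le N\lambda r/4$. Comparing (4) and (5), we obtain
$$\mathbb P\big(\mathcal E(\widehat h)>r\big)\le\exp\Big(d\log^p(N^2)+2-\frac{Nr^{2-\beta}}{8V}\Big)\le\delta,$$
where the last inequality follows from the definition of $r$. $\square$

### A.2 PROOF OF THEOREMS 2 AND 3

Put $a=1/(2-\beta)\le1$. For $N\ge2$ we have $1\le\log^p(N^2)=2^p\log^pN$. Using this, together with $(u+v)^a\le u^a+v^a$ and $1/N\le N^{-a}$, the right side of (1) is at most
$$c_1\Big(\frac{\log^pN}{N}\Big)^{a}+c_2\Big(\frac{\log(1/\delta)}N\Big)^{a}.$$

For Theorem 2, condition on $D_1,\dots,D_m$. The points $Z_i^j$ are then independent, and their average law is $D$. Apply Theorem 1 with $N=mn$, $s=1$, $\mu=D$ and $h_0=\widehat h^*$.

For Theorem 3, do not condition. The blocks $S_1,\dots,S_m$ are independent, and each of their points has law $\bar P$. Apply Theorem 1 with $N=m$, $s=n$, $\mu=\bar P$ and $h_0=h^*$. $\square$

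## B THE CONSTANTS IN THE ORIGINAL STATEMENTS

This appendix is not used in the proofs. Hu et al. list $(\gamma,p,L,\beta)$ as the parameters of $c_1$ and $(B,b,\beta)$ as those of $c_2$. Their Appendix C, however, works with the variance constant $L^2B$, which enters both terms. It also uses a fixed point of order $d\log^p(N)/N$, with a prefactor depending on $b$. Their proof therefore involves the same parameters as (2).

The printed lists cannot be complete. Let $k=\lfloor\sqrt m\rfloor$, and let $\mathcal H$ consist of the functions $\{0,\dots,k\}\to\{0,1\}$ that vanish at $0$. Use the absolute loss. Each client is a point mass at $(x,0)$, where $x$ takes each value in $\{1,\dots,k\}$ with probability $1/m$ and is $0$ otherwise. The assumptions hold with $d=k$, $\gamma=e$ and all other parameters equal to $1$. The condition $m\ge cd\log m$ holds for large $m$.

Take the empirical risk minimizer that equals $1$ exactly on the unseen points of $\{1,\dots,k\}$. Its semi-empirical risk is zero. Its excess risk is $Uk/m$, where $U\in[0,1]$ is the fraction of these points that are unseen. Since $\mathbb EU=(1-1/m)^m\ge1/4$ for $m\ge2$, we have $\mathbb P(U\ge1/8)\ge1/7$. At $\delta=1/10$, this rules out a bound of order $(\log m)/m$ with constants independent of $d$.

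The case $m=1$ must also be excluded, because $\log^pm$ then vanishes. Take the same class with $k=2$, and let $x$ be uniform on $\{1,2\}$. The excess risk is always $1/2$, whereas the printed bound tends to zero as $\delta\to1$. The explicit bound (1) remains valid for $N=1$.
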